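# The Price of Adapting to Non-stationarity in Online Learning with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the guarantees of Zhao, Yan, Wang and Zhou (2023) for Online Convex Optimization (OCO) with memory can be extended. Their deterministic algorithm has optimal dynamic policy regret for every path length without knowing it, provided that the losses are Lipschitz in past decisions. We prove that this condition is necessary. For every modulus of continuity, memory length and convex domain, we determine up to universal constants all regret curves attainable by deterministic algorithms, or by arbitrary algorithms against a non-oblivious adversary. They form a one-parameter Pareto frontier. For a continuous modulus, a single algorithm can turn every sublinear path length into sublinear regret if and only if the modulus is Lipschitz. With $\frac12$-Hölder memory, for example, optimal static regret $T^{3/5}$ forces linear regret at path length $T^{4/5}$. The obstruction appears in one dimension and persists under strong convexity. It disappears when the losses are jointly convex in the history, although the worst-case rate for each known path length stays the same.

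## 1. Introduction

Online Convex Optimization (OCO) with memory models decisions whose effects outlast the round in which they are made (Merhav et al., 2002; Anava et al., 2015). In round $t$, a player picks $w_t$ from a convex set $\mathcal W$ and pays $f_t(w_{t-m:t})$, a function of the last $m+1$ decisions. For changing environments, Zhao et al. (2023) proposed the *dynamic policy regret*

$$
\text{D-Regret}_T(v_{1:T})=\sum_{t=1}^T f_t(w_{t-m:t})-\sum_{t=1}^T f_t(v_{t-m:t}).
$$

The difficulty of a comparator sequence is measured by its path length $P_T=\sum_{t=2}^T\|v_t-v_{t-1}\|$.

Their ensemble method Scream, in its lazy form, guarantees $O(\sqrt{\lambda T(1+P_T)}+\lambda P_T)$. Here $\lambda=m^2L$, and $L$ is the Lipschitz constant of $f_t$ in each argument. The method is deterministic, does not know $P_T$, and requires convexity only of the unary loss $\tilde f_t(w)=f_t(w,\dots,w)$. Its central idea is to reconcile tracking with slow movement by charging each base-learner for its own switching cost.

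We ask when such a reconciliation is possible. Lipschitz dependence on the past fails under fixed fees or economies of scale, where many small changes cost more than one large change. Even when it holds, bounded losses may have a much better modulus of continuity than $L$ suggests.

Suppose that the memory has a concave modulus $\omega$, and put $\lambda(\rho)=m\,\omega(\rho)/\rho$. We show that every algorithm with static regret $\rho T$ has dynamic policy regret

$$
\Omega\Big(\min\big\{T,\sqrt{\lambda(\rho)\,T(1+P_T)}\big\}\Big).
$$

If $\omega$ is not Lipschitz, then $\lambda(\rho)\to\infty$ as $\rho\to0$. Doing better in stationary environments then makes the player worse in non-stationary ones.

Our contributions are as follows.

- We characterize all attainable regret curves, up to universal constants, for every modulus, memory length and domain. Each curve on the frontier is attained by a lazy version of Scream.
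- We prove that adaptation to the path length is free exactly for Lipschitz memory, and compute its polynomial price for Hölder memory. A trade-off also arises under the original assumptions when losses are bounded.
- We separate convexity of the unary loss from joint convexity. The two classes have the same worst-case minimax rates, but only the second always admits an adaptive deterministic algorithm.
- We obtain the corresponding frontiers for OCO with concave switching cost, for convex and for strongly convex losses.

Section 2 reviews related work and Section 3 fixes the setting. Sections 4 and 5 treat memory and switching cost, and Section 6 concludes. Proofs are in the appendices.

## 2. Related Work

**OCO with Memory.** Anava et al. (2015) obtain $O(\sqrt T)$ static policy regret under Lipschitz memory. Kumar et al. (2023) prove a lower bound that is tight in the memory length; we borrow their way of aligning losses with past blocks. Qiu et al. (2026) and Jacobsen et al. (2026) extend dynamic and adaptive guarantees to time-varying memory, still under Lipschitz assumptions.

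**Switching Cost.** With a budget of $S$ switches, the minimax static regret against an adaptive adversary is $\Theta(T/\sqrt S)$ (Chen et al., 2020). Oblivious adversaries permit better rates (Sherman and Koren, 2021). Dynamic regret with norm-based costs is studied by Zhang et al. (2026) and, for strongly convex losses, in arXiv:2612.24094. For a fixed fee per switch, Mhaisen and Iosifidis (2026) give a randomized algorithm with expected regret $\tilde O(T^{2/3}(1+P_T)^{1/3})$ that does not know $P_T$.

**Dynamic Regret.** Path-length bounds go back to Zinkevich (2003). Without memory, ignorance of $P_T$ costs only a constant factor (Zhang et al., 2018), and at most logarithmic factors for strongly convex losses (Baby and Wang, 2022). Under bandit feedback, static and dynamic regret can be incompatible against adaptive adversaries (Marinov and Zimmert, 2021; Qian and Wei, 2026). We know of no earlier polynomial price for an unknown path length in full-information OCO on a bounded domain.

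**More Discussions.** Our adversary builds on the one-dimensional strategy of Chen et al. (2020), from which we take the sign rule, the stopping threshold and the telescoping of squares. Their player has a hard budget, as does the player of Patel (2026). Ours has none and could finance movement from its gains. We therefore tie the scale of the sign rule to the player's static regret, restart it in phases, and replace the counting of switches by an argument over windows. Using static regret to limit the player's activity is analogous to the bandit lower bounds above. Our upper bounds combine known tools; the main new content is the lower bound and the resulting characterization.

## 3. Preliminaries

**Problem Setup.** Fix integers $T>m\ge1$. In each round the player chooses $w_t\in\mathcal W$ and then observes $f_t:\mathcal W^{m+1}\to\mathbb R$. For $t\le0$ we set $w_t=w_1$ and $v_t=v_1$. Norms are Euclidean. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

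**Assumption 1.** The set $\mathcal W\subset\mathbb R^d$ is compact and convex, with diameter $1$.

**Assumption 2.** Each unary loss $\tilde f_t$ is convex and $1$-Lipschitz.

**Assumption 3.** For a known modulus $\omega$, every $f_t$ satisfies

$$
|f_t(x_{0:m})-f_t(y_{0:m})|\le\omega\Big(\frac1{m+1}\sum_{i=0}^m\|x_i-y_i\|\Big).
$$

Here $\omega:[0,\infty)\to[0,\infty)$ is concave, nondecreasing and constant on $[1,\infty)$, with $\omega(0)=0$ and $\omega(1)\ge1$.

The setting of Zhao et al. (2023), with unit diameter and gradient bound, is the case $\omega(s)=(m+1)Ls$ on $[0,1]$.

**Regret Curves.** The *regret curve* of a possibly randomized algorithm $\mathcal A$ is

$$
R_{\mathcal A}(P)=\sup_{\text{adversary}}\ \mathbb E\Big[\sup_{v_{1:T}:\,P_T\le P}\text{D-Regret}_T(v_{1:T})\Big].
$$

The adversary may choose $f_t$ after seeing $w_{1:t-1}$, and comparators are evaluated on the realized functions. For a deterministic algorithm, this is simply the worst case over fixed loss sequences. We write $R^{\rm obl}_{\mathcal A}$ when the supremum is restricted to fixed sequences.

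For $\rho>0$ let $\tau(\rho)=\omega(\rho)/\rho$ and $\lambda(\rho)=m\tau(\rho)$. For $\rho\in(0,1]$ define

$$
\Psi_\rho(P)=\rho T+\min\big\{T,\sqrt{\lambda(\rho)T(1+P)}\big\}.
$$

Finally, let

$$
\Psi_*(P)=\inf_{0<\rho\le1}\Psi_\rho(P),\qquad \Gamma(P)=T\,\omega(mP/T).
$$

The term $\Gamma$ bounds what a moving comparator can gain from the memory itself.

## 4. OCO with Non-Lipschitz Memory

We first construct a family of algorithms. We then show that its members cannot be combined, and identify two conditions under which they can.

### 4.1 A First Step: one lazy learner

For every $\rho>0$, a move of length $s$ satisfies

$$
m\,\omega(s)\le\lambda(\rho)(\rho+s).\tag{1}
$$

This replaces the concave cost by a fixed charge plus a linear cost. If the player moves once every $\lambda(\rho)$ rounds, the fixed charges total $\rho T$. Running Scream on the average loss of each such epoch handles the linear cost.

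**Theorem 1.** *Under Assumptions 1–3, for every $\rho\in(0,1]$ there is a deterministic algorithm with $R_{\mathcal A}(P)\lesssim\Psi_\rho(P)+\Gamma(P)$ for all $P\ge0$.*

If $P$ is known, tuning $\rho$ gives $\Psi_*(P)+\Gamma(P)$.

### 4.2 Obstacle: small weights do not give small switching cost

It is natural to run several values of $\rho$ under a meta-learner. The following informal calculation shows where the analysis of Scream breaks.

A base-learner with weight $p$ that moves by $s$ moves the ensemble by $ps$. Scream's surrogate loss would charge $p\,\omega(s)$ for this move, whereas the true cost is $\omega(ps)$. For $\omega(s)=s^\beta$, the true cost is larger by the factor $p^{\beta-1}$. A small weight on a fast learner thus earns little and still costs a great deal. The next subsection shows that no algorithm avoids this difficulty.

### 4.3 Lower Bound: the Pareto frontier

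**Theorem 2.** *Fix any $\mathcal W$, $m$ and $\omega$ as in Assumptions 1–3. Let $\mathcal A$ be any algorithm, and put $\rho=\min\{1,R_{\mathcal A}(0)/T\}$. Then $\rho>0$ and*

$$
R_{\mathcal A}(P)\gtrsim\Psi_\rho(P)+\Gamma(P)\qquad\text{for all }P\ge0 .
$$

Together with Theorem 1, this is a complete description. Up to universal constants, a regret bound is attainable if and only if it dominates $\Psi_\rho+\Gamma$ for *one* value of $\rho$.

The proof projects the decisions onto a diameter of $\mathcal W$ and uses the following strategy to choose linear losses.

> **Algorithm 1 (phased adversary).**
> **Input:** integers $1\le N\le n$ and a scale $r\in(0,1]$.
>
> Set $\theta=0$ and
> $$\mu=\min\{\tau(r),n/N\},\quad q=\lceil\mu/16\rceil,\quad Z=\max\big\{1,\lfloor\sqrt{nq/(16N)}\rfloor\big\},\quad \eta=\frac{2rn}{NZ^2}.$$
> For $k=1,\dots,n$:
> 1. Observe $x_k\in\mathbb R$. If $N$ phases are complete, output $g_k=0$ and skip steps 2 and 3.
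> 2. Output $g_k=1$ if $x_k+\eta\theta\ge0$, and $g_k=-1$ otherwise.
> 3. Add $g_k$ to $\theta$. If $|\theta|=Z$, declare a phase complete and reset $\theta=0$.

The point $-\eta\theta$ is a virtual gradient-descent iterate, which the adversary pushes away from the player. Its step size is so small that the player can gain at most $rn$ in total. The player must therefore pay for movement out of its static regret.

A player who moves little lets the virtual iterate escape and incurs loss. A player who chases it incurs switching cost. Both are too expensive to sustain for all $n$ rounds, so with probability at least one half the $N$ phases finish. A comparator that moves once per phase then gains $\Omega(NZ)$.

**Remark 1.** For Lipschitz memory, $\lambda(\rho)=m(m+1)L$ does not depend on $\rho$, and the frontier is a single curve. Theorem 2 then shows that both terms in the bound of Zhao et al. (2023), each capped at its trivial value, are necessary for policy regret itself. Their lower bound concerns the switching-cost surrogate.

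### 4.4 The Price of an Unknown Path Length

By Theorems 1 and 2, the minimax regret for a known budget is

$$
R_*(P)=\inf_{\mathcal A}R_{\mathcal A}(P)\asymp\Psi_*(P)+\Gamma(P).
$$

Define the price of adaptation by

$$
\mathrm{Price}_T=\inf_{\mathcal A}\ \sup_{P\ge0}\ \frac{R_{\mathcal A}(P)}{R_*(P)}.
$$

**Corollary 3.** *Fix $\mathcal W$, $m$ and a modulus $\omega$ that is continuous at $0$. The following are equivalent.*

1. *The modulus is Lipschitz, that is, $\sup_{s>0}\omega(s)/s<\infty$.*
2. *$\mathrm{Price}_T$ is bounded in $T$.*
3. *There are algorithms $\mathcal A_T$ such that $R_{\mathcal A_T}(P_T)=o(T)$ for every sequence $P_T=o(T)$.*

For any such modulus, each *given* sequence $P_T=o(T)$ admits sublinear regret. Even for a modulus as close to Lipschitz as $s\log(e/s)$, no algorithm handles all these sequences.

**Corollary 4.** *Let $m=1$ and $\omega(s)=s^\beta$ on $[0,1]$, with $0<\beta<1$. Then*

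$$
R_*(P)\asymp T^{\frac{2-\beta}{3-\beta}}(1+P)^{\frac1{3-\beta}}+T^{1-\beta}P^\beta\qquad(0\le P\le T).
$$

*Moreover, with $\kappa=(1-\beta)\min\{\beta,\frac1{3-\beta}\}$,*

$$
\mathrm{Price}_T\asymp T^{\frac{\kappa}{(1+\kappa)(3-\beta)}}.
$$

For $\beta=\frac12$ the price is $T^{1/15}$. An algorithm with the optimal static regret $O(T^{3/5})$ has linear regret at $P=T^{4/5}$, where $R_*(P)\asymp T^{23/25}$.

**Remark 2 (bounded Lipschitz losses).** Keep the assumptions of Zhao et al. (2023) with $L=1$, and suppose also that the losses lie in $[0,1]$. Up to additive constants in the losses, this is the class with $\omega(s)=\min\{(m+1)s,1\}$.

Let $T\ge m^4$. At $P=Tm^{-5/2}$ their bound is of order $Tm^{-1/4}$, and Theorem 1 with $\rho=m^{-1/2}$ improves it to $O(Tm^{-1/2})$. However, any algorithm that keeps their static regret $O(m\sqrt T)$ has $\rho\lesssim1/m$. By Theorem 2, it suffers $\Omega(\min\{T,m\sqrt{T(1+P)}\})$ at every $P$. Their bound can thus be improved polynomially in $m$ at large path lengths, but only by giving up its static guarantee.

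### 4.5 Restoring Adaptivity: hidden coins or joint convexity

The cost of a fast learner becomes proportional to its weight if the weight is used as a probability. This works against fixed loss sequences. Under joint convexity, the randomness can then be averaged out.

**Theorem 5.** *Under Assumptions 1–3, there is a randomized algorithm with*

$$
R^{\rm obl}_{\mathcal A}(P)\lesssim\Psi_*(P)+\Gamma(P)\qquad\text{for all }P\ge0.
$$

*If every $f_t$ is convex on $\mathcal W^{m+1}$, a deterministic algorithm has the same guarantee.*

Neither condition improves the worst-case rate for a known path length.

**Theorem 6.** *For every $T$ there is a domain satisfying Assumption 1, of dimension $O(T^2)$, with the following property. For all $m<T$, all $\omega$ and every algorithm,*

$$
R^{\rm obl}_{\mathcal A}(P)\gtrsim\Psi_*(P)+\Gamma(P)\qquad\text{for all }P\in\{0\}\cup[1,\infty),
$$

*even when the losses are restricted to be jointly convex.*

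On this domain, unary convexity and joint convexity give the same minimax regret at each of these budgets. Yet for Hölder memory, deterministic adaptation has a polynomial price under the first assumption and a constant price under the second.

## 5. OCO with Concave Switching Cost

### 5.1 Problem Statement

The player now pays

$$
\sum_{t=1}^T\ell_t(w_t)+\sum_{t=2}^T\omega(\|w_t-w_{t-1}\|),
$$

where $T\ge2$ and each $\ell_t$ is convex and $1$-Lipschitz. The comparator pays only $\sum_t\ell_t(v_t)$. Define the regret curve $S_{\mathcal A}(P)$ as in Section 3, and take $m=1$ in $\Psi_\rho$.

### 5.2 Frontiers for Convex and Strongly Convex Losses

**Theorem 7.** *For every $\rho\in(0,1]$, some deterministic algorithm has $S_{\mathcal A}(P)\lesssim\Psi_\rho(P)$ for all $P$. Conversely, every algorithm has $S_{\mathcal A}(P)\gtrsim\Psi_\rho(P)$ for all $P$, where $\rho=\min\{1,S_{\mathcal A}(0)/T\}$.*

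For the fixed fee $\omega(s)=\mathbf 1\{s>0\}$, static regret $R$ forces linear regret at path length $R$. Hence no deterministic algorithm can match the guarantee of Mhaisen and Iosifidis (2026).

Zhao et al. (2023) ask what curvature adds. Here it improves the rates but leaves the trade-off in place.

**Theorem 8.** *Let $\mathcal W=[-\frac12,\frac12]$, and suppose that the losses are also $1$-strongly convex. Then Theorem 7 holds with $\Psi_\rho$ replaced by*

$$
\Phi_\rho(P)=\rho T+\min\big\{T,\ \tau(\rho)+T^{1/3}(\tau(\rho)P)^{2/3}\big\},
$$

*and with an additional polylogarithmic factor in $T$ in the upper bound.*

In both theorems, regret is linear once $P\ge T/\tau(\rho)$.

## 6. Conclusion

We determined which dynamic policy regret bounds can hold simultaneously in OCO with memory. Lipschitz memory is exactly the condition under which the adaptivity of Scream is possible. For any other continuous modulus, a player must choose one curve on a Pareto frontier, and a lazy version of Scream attains that curve.

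The impossibility concerns deterministic algorithms or non-oblivious adversaries, and Theorem 5 shows that this restriction is needed. It does not affect linear control with convex costs, whose losses are jointly convex. We leave open the frontier against an adversary that observes decisions only after a long delay.

## Appendix A. Preliminaries

### A.1 Elementary Facts

Concavity and $\omega(0)=0$ imply that $\omega$ is subadditive and $\tau$ is nonincreasing. For $a\ge1$ we have $\omega(as)\le a\omega(s)$ and $\tau(as)\ge\tau(s)/a$. On $(0,1]$ we have $\omega(s)\ge s$, so $\tau\ge1$ there. Inequality (1) follows by considering $s\le\rho$ and $s>\rho$ separately.

Put $s_t=\|w_t-w_{t-1}\|$. Assumption 3 gives

$$
|f_t(w_{t-m:t})-\tilde f_t(w_t)|\le\omega\Big(\sum_{i=0}^{m-1}s_{t-i}\Big).
$$

Apply subadditivity to the player, and Jensen's inequality to the same estimate for the comparator. Whenever $P_T\le P$, this yields

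$$
\text{D-Regret}_T\le\sum_t\big(\tilde f_t(w_t)+m\omega(s_t)-\tilde f_t(v_t)\big)+\Gamma(P).\tag{2}
$$

If $\lambda(1)<T$, let $\rho_0\in(0,1)$ solve $\rho_0^2T=\lambda(\rho_0)$. Then $\rho_0T$ is at most the second term of $\Psi_{\rho_0}(P)$, and that term is nonincreasing in $\rho$. Hence

$$
\Psi_{\rho_0}(P)\le2\Psi_\rho(P)\qquad(\rho\le\rho_0).\tag{3}
$$

Let $c\pm e/2$ be the endpoints of a diameter of $\mathcal W$, and write $\pi(w)=\langle e,w-c\rangle$. The map $\pi$ is $1$-Lipschitz.

### A.2 Cited Results

**(F1)** (Zhao et al., 2023, proof of Theorem 2, with $G=D=\lambda=1$.) For $K$ convex $1$-Lipschitz losses $h_k$ on $\mathcal W$, the deterministic algorithm Scream satisfies

$$
\sum_k\big(h_k(z_k)-h_k(u_k)\big)+\sum_k\|z_k-z_{k-1}\|\lesssim\sqrt{K(1+P)}
$$

for every $P$ and every $u_{1:K}$ of path length at most $P$.

**(F2)** (Cesa-Bianchi and Lugosi, 2006, Chapter 2.) On $K$ losses in $[0,M]$, Hedge with rate $\epsilon$ and prior $p_1$ has regret at most $\ln(1/p_{1,j})/\epsilon+\epsilon KM^2/8$ to expert $j$.

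**(F3)** (Baby and Wang, 2022, in dimension one.) For $K$ losses that are $1$-strongly convex and $O(1)$-Lipschitz on a unit interval, a deterministic algorithm playing in that interval has dynamic regret $\tilde O(1+K^{1/3}P^{2/3})$, simultaneously for all $P$.

### A.3 Technical Lemmas

**Lemma 9 (lazy learner).** *Suppose that $\rho\in(0,1]$ and $\lambda(\rho)\le T$. Let $\Delta$ be the power of two in $[\lambda(\rho),2\lambda(\rho))$, and let $T'\in[T,3T]$ be a multiple of $\Delta$. Pad the game to $T'$ rounds with zero losses and a constant comparator. Run Scream on the averages of the unary losses over epochs of length $\Delta$. Then, whenever $P_T\le P$,*

$$
\sum_{t\le T'}\big(\tilde f_t(w_t)+m\omega(s_t)-\tilde f_t(v_t)\big)\lesssim\Psi_\rho(P).
$$

**Proof.** The player moves at most $T'/\Delta$ times. By (1), each move costs at most $\Delta(\rho+s_t)\le2\Delta$. The sum is therefore at most $3T'$.

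Next, replace the comparator in each epoch by its first value there. This does not increase the path length, and changes the loss by at most $\Delta P$. By (F1), the sum is at most

$$
\rho T'+O\big(\sqrt{\Delta T'(1+P)}\big)+\Delta P.
$$

If $\Delta P\le T'$, the last term is at most $\sqrt{\Delta T'P}$. Otherwise $3T'\le3\sqrt{\Delta T'P}$. ∎

The lower bounds use a game with memory one. Put

$$
h=\lceil m/3\rceil,\qquad K=\lfloor(T+1)/h\rfloor-1.
$$

Since $3h-2\le m<T$, we have

$$
K\ge2,\qquad T/3\le hK\le T,\qquad m/3\le h\le m,\qquad m+1\le4h.
$$

Call $F:\mathcal W^2\to\mathbb R$ *admissible* if $z\mapsto F(z,z)$ is convex and $1$-Lipschitz, and

$$
|F(z',z)-F(y',y)|\le2\omega(\|z-y\|+\|z'-y'\|).
$$

The *reduced game* has $K$ rounds and admissible losses $F_k(z_{k-1},z_k)$, where $F_1$ ignores its first argument. Both the player and the comparator pay these losses.

**Lemma 10 (embedding).** *Every algorithm $\mathcal A$ induces an algorithm for the reduced game whose regret curve is at most $8R_{\mathcal A}(P)/h$. The same holds when both games are restricted to oblivious adversaries, or to jointly convex losses, or to both.*

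**Proof.** Let $z_k$ be the average of $w_{(k-1)h+1},\dots,w_{kh}$. For $k\le K$ and $kh\le t<(k+1)h$, set

$$
f_t=\tfrac18F_k(z_{k-1},z_k).
$$

All other losses are zero. The oldest decision involved is at most $3h-2\le m$ rounds old, so $f_t$ has memory $m$.

If two histories have average distance $\delta$, the distances between their two pairs of block averages sum to at most $(m+1)\delta/h\le4\delta$. Their losses therefore differ by at most $\frac28\omega(4\delta)\le\omega(\delta)$. Assumption 2 is inherited from $F_k$, as is joint convexity.

The function $F_k$ is first revealed after $w_{kh}$ is chosen. Thus $z_k$ is a legal online decision, and $z_{1:k-1}$ is known when $F_k$ must be selected. A reduced comparator lifts to a blockwise constant comparator with the same path length. Finally, all total losses are multiplied by $h/8$. ∎

## Appendix B. Omitted Details for Section 4

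### B.1 Proof of Theorem 1

If $\lambda(\rho)\le T$, combine Lemma 9 with (2). Otherwise $\Psi_\rho\ge T$, and a constant decision has regret at most $T+\Gamma(P)$. ∎

### B.2 Analysis of the Phased Adversary

**Lemma 11.** *Run Algorithm 1 against any real sequence $x_1,\dots,x_{n+1}$, and put*

$$
Y=\sum_{k=1}^n\big(g_kx_k+\omega(|x_{k+1}-x_k|)\big).
$$

*Then:*

- *(a) $Y\ge-rn$.*
- *(b) If fewer than $N$ phases are completed, then $Y\ge3rn$.*
- *(c) With $V=\min\{n,\sqrt{\tau(r)nN}\}$, we have $V/32\le NZ\le V$.*

**Proof.** Call round $k$ active if $g_k\ne0$. Let $\theta_k$ be the value of $\theta$ at its start, and put $e_k=x_k+\eta\theta_k$. In an active round $g_ke_k=|e_k|$, so

$$
g_kx_k=|e_k|+\frac\eta2-\frac\eta2\big((\theta_k+g_k)^2-\theta_k^2\big).
$$

The squares telescope to at most $Z^2$ in each of at most $N$ phases. Since $\eta NZ^2/2=rn$,

$$
Y+rn\ge\sum_{k\text{ active}}\Big(|e_k|+\frac\eta2\Big)+\sum_{k=1}^n\omega(|x_{k+1}-x_k|).\tag{4}
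$$

This proves (a).

For (b), all rounds are active. Also $Z\ge2$, since otherwise each round would complete a phase and $N\le n$. Hence $4\le Z^2\le nq/(16N)$, which gives $\eta\ge32r/q$. If $q\ge2$, then $q\le\mu/8$, so $8q\le\tau(r)$ and $q\le n/(8N)$. If $q=1$, the last inequality follows from $n/(16N)\ge4$.

Take $\lfloor n/q\rfloor$ disjoint windows of $q$ consecutive rounds. At most $N-1$ of them contain the completion of a phase. At least $n/q-N\ge n/(2q)$ windows remain.

Consider a remaining window $k,\dots,k+q-1$. Let $M$ be the total movement of $x$ between its rounds. For consecutive rounds $j,j+1$ in the window,

$$
|e_{j+1}|\ge|e_j+\eta g_j|-|x_{j+1}-x_j|=|e_j|+\eta-|x_{j+1}-x_j|.
$$

Thus $|e_{k+i}|\ge\eta i-M$ for $0\le i<q$. There are two cases.

- If $M\le8r$, the window contributes at least $\eta q^2/2-qM\ge8rq$ to the first sum in (4).
- If $M>8r$, then $q\ge2$. By subadditivity, the window contributes at least $\omega(M)\ge r\tau(r)\ge8rq$ to the second sum.

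The right side of (4) is therefore at least $4rn$, which proves (b).

For (c), note that $V=\sqrt{nN\mu}$ and $\mu\ge1$. The inequality $\max\{1,\lfloor y\rfloor\}\ge y/2$ and $q\ge\mu/16$ give $NZ\ge V/32$. If $Z=1$, then $NZ=N\le V$. Otherwise $NZ\le\sqrt{nNq/16}\le V$, because $q\le\mu$. ∎

**Lemma 12.** *Let $S$ be the regret curve of any algorithm in the switching-cost game of Section 5.1, with $K\ge2$ rounds. Put $\rho=\min\{1,S(0)/K\}$. Then $\rho>0$ and*

$$
S(P)\gtrsim\rho K+\min\big\{K,\sqrt{\tau(\rho)K(1+P)}\big\}.
$$

**Proof.** The loss $\pm\pi(z)$ with a fair sign in round one, followed by zero losses, shows that $S(0)\ge\frac12$. Clearly $S(P)\ge S(0)\ge\rho K$.

Put $n=K-1$ and $r=2S(0)/n$. If $r>1$, then $S(0)\ge K/4$ and the claim follows. Otherwise $r\le4\rho$, so $\tau(r)\ge\tau(\rho)/4$.

Fix $1\le N\le n$. Set $\ell_1=0$. After observing $z_k$, feed $x_k=\pi(z_k)$ to Algorithm 1 and set

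$$
\ell_{k+1}(z)=\tfrac12g_k\pi(z).
$$

Since $\omega(s)\ge s$ on $[0,1]$,

$$
\ell_{k+1}(z_{k+1})+\omega(\|z_{k+1}-z_k\|)\ge\tfrac12\big(g_kx_k+\omega(|x_{k+1}-x_k|)\big).
$$

The player's total cost is thus at least $Y/2$. The constant comparator $c$ has zero loss, so $\mathbb EY\le2S(0)=rn$.

Let $p$ be the probability that fewer than $N$ phases are completed. Lemma 11 gives $\mathbb EY\ge-rn+4rnp$, and therefore

$$
p\le\tfrac12,\qquad \mathbb E[\text{player's cost}]\ge-rn/2=-S(0).\tag{5}
$$

Now take $N=\min\{n,\lfloor P\rfloor+1\}$. Suppose that all phases finish. In a phase whose signs sum to $\sigma Z$, with $\sigma=\pm1$, let the comparator play $c-\sigma e/2$. Extend it constantly before the first phase and after the last. Its path length is at most $N-1\le P$, and its loss is $-NZ/4$. If the phases do not finish, use $c$.

By (5), $S(P)\ge NZ/8-S(0)$, and hence $S(P)\ge NZ/16$. Finally, $n\ge K/2$, and either $N=n$ or $N\ge(1+P)/2$. Lemma 11(c) completes the proof. ∎

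### B.3 Proof of Theorem 2

Write $R=R_{\mathcal A}$ and use the reduced game of Lemma 10.

**The Comparator Term.** Let $\phi(a)=\operatorname{sgn}(a)\omega(|a|)$, which satisfies $|\phi(a)-\phi(b)|\le2\omega(|a-b|)$. Set $F_k=0$ for odd $k$. For even $k$, set

$$
F_k(z',z)=\varepsilon_k\phi(\pi(z)-\pi(z'))
$$

with independent fair signs $\varepsilon_k$. These losses are admissible, and every player has expected loss zero.

Let $s=\min\{\frac12,P/K\}$. The comparator plays $c$ in odd rounds and $c-\varepsilon_kse$ in even rounds. Its path length is at most $P$ and its loss is $-\lfloor K/2\rfloor\omega(s)$. Since $s\ge\frac13\min\{1,mP/T\}$,

$$
R(P)\ge\frac h8\cdot\frac K3\cdot\frac{\omega(mP/T)}3\ge\frac{\Gamma(P)}{216}.\tag{6}
$$

**The Trade-off Term.** For convex $1$-Lipschitz $\ell_k$, take $F_1=\ell_1$ and

$$
F_k(z',z)=\ell_k(z)+\omega(\|z-z'\|)\qquad(k\ge2).
$$

These losses are admissible. Let $S$ be the switching-cost regret curve of the induced algorithm.

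By Jensen's inequality, a comparator of path length at most $P$ pays at most $K\omega(P/K)$ for movement. The function $x\mapsto x\omega(a/x)$ is nondecreasing, so

$$
hK\omega(P/K)\le T\omega(hP/T)\le\Gamma(P).
$$

Lemma 10 and (6) now give

$$
hS(P)\le8R(P)+\Gamma(P)\le224R(P),\qquad hS(0)\le8R(0).
$$

In particular $\rho>0$. Moreover $\rho'=\min\{1,S(0)/K\}\le24\rho$, so $\tau(\rho')\ge\tau(\rho)/24$. By Lemma 12,

$$
R(P)\gtrsim\min\big\{hK,\sqrt{h\tau(\rho)\cdot hK(1+P)}\big\}\gtrsim\min\big\{T,\sqrt{\lambda(\rho)T(1+P)}\big\}.
$$

Combine this with (6) and $R(P)\ge R(0)\ge\rho T$. ∎

### B.4 Proofs of Corollaries 3 and 4

**Corollary 3.** Suppose that (1) of the corollary holds, so that $\Lambda=\sup_\rho\lambda(\rho)<\infty$. With $\rho=T^{-1/2}$,

$$
\Psi_\rho(P)\le(1+\sqrt\Lambda)\min\{T,\sqrt{T(1+P)}\}\le(1+\sqrt\Lambda)\Psi_*(P).
$$

Hence the price is bounded.

If $P_T=o(T)$, then $\Gamma(P_T)=o(T)$ by continuity. Also $\limsup_T\Psi_\rho(P_T)/T\le\rho$ for each fixed $\rho$. Thus $R_*(P_T)=o(T)$, and a bounded price implies the third statement.

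Finally, suppose that the third statement holds and $\omega$ is not Lipschitz. Then $\rho_T=R_{\mathcal A_T}(0)/T\to0$, so $\lambda(\rho_T)\to\infty$. The sequence $P_T=T/\lambda(\rho_T)$ is $o(T)$, but Theorem 2 gives $R_{\mathcal A_T}(P_T)\gtrsim T$. This is a contradiction. ∎

**Corollary 4.** Here $\lambda(\rho)=\rho^{\beta-1}$. Balancing the two terms of $\Psi_\rho$ at $\rho^{3-\beta}=\min\{1,(1+P)/T\}$ gives the formula for $R_*$.

By Theorems 1 and 2 and by (3),

$$
\mathrm{Price}_T\asymp\inf_{\rho_0\le\rho\le1}\ \sup_{P\ge0}\frac{\Psi_\rho(P)+\Gamma(P)}{\Psi_*(P)+\Gamma(P)},\qquad\rho_0=T^{-1/(3-\beta)}.
$$

The supremum over $P\le1$ is of order $\rho/\rho_0$. This also bounds the contribution of the terms $\rho T$ and $\Gamma$ at every $P$. Budgets $P\ge T$ contribute $O(1)$.

For $1\le P\le T$, write $y=P/T$ and $\gamma=\min\{\beta,\frac1{3-\beta}\}<\frac12$. The denominator is of order $Ty^\gamma$. The remaining term contributes, up to constants,

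$$
y^{-\gamma}\min\{1,\sqrt{\rho^{\beta-1}y}\}.
$$

This is maximized at $y=\rho^{1-\beta}\in[1/T,1]$, with value $\rho^{-\kappa}$. Minimizing $\max\{\rho/\rho_0,\rho^{-\kappa}\}$ gives $\rho_0^{-\kappa/(1+\kappa)}$. ∎

### B.5 Proof of Theorem 5

We use the switching-cost-aware surrogate of Zhao et al. (2023) together with lazy sampling, as in Geulen et al. (2010) and Mhaisen and Iosifidis (2026). If $\lambda(1)\ge T$, a constant decision suffices, so assume otherwise.

**Base-learners.** For each $j\ge0$ with $\rho_j=2^j\rho_0\le1$, run the learner of Lemma 9. Denote its epoch length by $\Delta_j$ and its decisions by $w_{t,j}$. Every $\Delta_j$ divides $\Delta_0$, so we can use a common padded horizon $T'\le3T$ divisible by $\Delta_0$.

For $\rho\in[\rho_j,2\rho_j)$ we have $\lambda(\rho_j)\le2\lambda(\rho)$. Together with (3), this gives $\min_j\Psi_{\rho_j}\le2\Psi_*$.

**Meta-learner.** Subtract constants so that each $\tilde f_t$ takes values in $[0,1]$. On the $k$-th epoch $I_k$ of length $\Delta_0$, define

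$$
a_{k,j}=\frac1{\Delta_0}\sum_{t\in I_k}\Big(\tilde f_t(w_{t,j})+m\omega(\|w_{t,j}-w_{t-1,j}\|)\Big).
$$

Learner $j$ moves at most $\Delta_0/\Delta_j$ times in $I_k$, at cost at most $2\Delta_j$ each. Hence $a_{k,j}\in[0,3]$.

Run Hedge on these losses, with rate $\rho_0/3$ and prior proportional to $2^{-j}$. Its weights satisfy $p_{k+1,j}\ge e^{-\rho_0}p_{k,j}$. By maximal coupling, we can therefore draw indices $J_k\sim p_k$ online with $\Pr(J_{k+1}\ne J_k)\le\rho_0$. During $I_k$, play $w_t=w_{t,J_k}$.

**Overall Regret.** Fix a loss sequence. A change of index costs at most $m\omega(1)\le\Delta_0$. By (F2), for every $j$,

$$
\begin{aligned}
\mathbb E\sum_t\big(\tilde f_t(w_t)+m\omega(s_t)\big)
&\le\Delta_0\sum_k\langle p_k,a_k\rangle+\rho_0T'\\
&\le\Delta_0\sum_ka_{k,j}+\frac{3(j+1)\Delta_0}{\rho_0}+2\rho_0T'.
\end{aligned}
$$

Since $\Delta_0\le2\rho_0^2T$ and $j+1\le2^j$, the last two terms are $O(\rho_jT)$. Lemma 9 and (2) prove the first claim.

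For the second claim, play $\bar w_t=\sum_jp_{k,j}w_{t,j}=\mathbb Ew_t$ during $I_k$. This is a deterministic function of the past losses. Joint convexity gives $f_t(\bar w_{t-m:t})\le\mathbb Ef_t(w_{t-m:t})$ for every loss sequence. ∎

### B.6 Proof of Theorem 6

For $0\le j\le\lceil\log_2T\rceil$, put $r_j=2^{-j}$. Place the cubes

$$
C_j=[-r_j/2,r_j/2]^{4^j}
$$

in mutually orthogonal coordinate subspaces, and let $\mathcal W$ be the convex hull of their union. Every cube has radius $\frac12$, so $\mathcal W$ has diameter $1$. A coordinate belonging to $C_j$ ranges over an interval of length $r_j$ on $\mathcal W$.

We work in the reduced game, and use the inequality

$$
\tau(r)\min\{r,\delta\}\le\omega(\delta).\tag{7}
$$

**The Term $\Psi_*$.** Put $N=\lfloor P\rfloor+1$. Let $j$ be the least index for which $r=r_j$ satisfies

$$
2r^2K\le\tau(r)N.
$$

The last index satisfies this condition, so $j$ exists. Form $B=\lfloor K/q\rfloor$ blocks of length $q=\min\{K,\lfloor\tau(r)\rfloor\}$, and use zero losses afterwards. Then

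$$
Bq\ge K/2,\qquad B\le\max\{1,2K/\tau(r)\}\le N4^j.
$$

Split the blocks into at most $N$ consecutive groups of at most $4^j$ blocks. Within each group, assign distinct coordinates of $C_j$ to the blocks. For a block with coordinate $i$, draw a fresh fair sign $\varepsilon$ and use

$$
F_k(z',z)=\varepsilon z_i+\tau(r)|z_i-z_i'|,
$$

omitting the second term in the block's first round. These losses are jointly convex, and they are admissible by (7).

Let $x$ be the player's coordinate $i$ in the first round of the block, and let $M$ be its movement in that coordinate within the block. The player's cost on the block is at least

$$
q\varepsilon x-qM+\tau(r)M\ge q\varepsilon x.
$$

The right side has mean zero, since $x$ is independent of $\varepsilon$.

In each group, the comparator plays a vertex of $C_j$ whose assigned coordinates equal $-\varepsilon r/2$. It pays no movement term, has path length at most $N-1\le P$, and has loss at most $-Kr/4$. Lemma 10 gives $R^{\rm obl}_{\mathcal A}(P)\ge rT/96$.

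If $j=0$, then $\Psi_*\le2T=2rT$. Otherwise, minimality of $j$ gives $\tau(\rho)N<2\rho^2K$ for $\rho=2r$. Then $\lambda(\rho)T(1+P)\le12\rho^2T^2$, so $\Psi_*(P)\le9rT$.

**The Term $\Gamma$.** There is nothing to prove for $P=0$. For $P\ge1$, take the largest $r=r_j$ with $r/2\le P/K$. It exists and satisfies $r\ge\min\{1,P/K\}$. Let $i$ be a coordinate of $C_j$.

Use zero losses in odd rounds. In even rounds, use the linear losses

$$
F_k(z',z)=\varepsilon_k\tau(r)(z_i-z_i')
$$

with fresh fair signs. They are admissible by (7), and the player's expected loss is zero.

The comparator plays $0$ in odd rounds, and sets coordinate $i$ to $-\varepsilon_kr/2$ in even rounds. Its path length is at most $P$, and its loss is $-\lfloor K/2\rfloor\omega(r)/2$. As in (6), this gives $R^{\rm obl}_{\mathcal A}(P)\gtrsim\Gamma(P)$. ∎

## Appendix C. Omitted Details for Section 5

### C.1 Proof of Theorem 7

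The upper bound is Lemma 9 with $m=1$, or a constant decision if $\tau(\rho)>T$. The lower bound is Lemma 12 with $K=T$. ∎

### C.2 Proof of Theorem 8

**Lower Bound.** Write $S=S_{\mathcal A}$. Adding $\pm z/2$ with a fair sign to the first of $T$ losses $z^2/2$ shows that $S(0)\ge1/(8T)>0$.

Follow the proof of Lemma 12 with $K=T$, adding $z^2/2$ to every loss. The losses are now $1$-strongly convex and remain $1$-Lipschitz. The player's cost can only increase, and the comparator $0$ still has zero loss. The case $r>1$ is again immediate, and otherwise (5) holds.

Write $\tau=\tau(r)\ge1$ and choose

$$
N=\min\Big\{n,\ \max\big\{1,\lfloor(P^2T/\tau)^{1/3}\rfloor\big\}\Big\},\qquad\delta=\frac{NZ}{2T}\le\frac12.
$$

If all phases finish, let the comparator play $-\sigma\delta$ in a phase whose signs sum to $\sigma Z$. Its loss is

$$
\frac{T\delta^2}2-\frac{NZ\delta}2=-\frac{(NZ)^2}{8T}.
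$$

Its path length is zero if $N=1$. Otherwise, by Lemma 11(c), it is at most $2\delta N\le N^{3/2}\sqrt{\tau/T}\le P$.

By (5), $2S(P)\ge S(P)+S(0)\ge(NZ)^2/(16T)$. Lemma 11(c) gives

$$
S(P)\gtrsim\min\{T,\tau N\}\gtrsim\min\{T,\ \tau+T^{1/3}(\tau P)^{2/3}\}.
$$

Conclude using $\tau\ge\tau(\rho)/4$ and $S(P)\ge\rho T$.

**Upper Bound.** First consider $K$ strongly convex losses $h_k$ with switching cost $|z_k-z_{k-1}|$. We treat this cost as delayed feedback.

Put $\sigma_k=\operatorname{sgn}(z_k-z_{k-1})$ for $2\le k\le K$, and $\sigma_1=\sigma_{K+1}=0$. Convexity of the absolute value and summation by parts give

$$
\sum_k|z_k-z_{k-1}|\le\sum_k|u_k-u_{k-1}|+\sum_k(\sigma_k-\sigma_{k+1})(z_k-u_k).
$$

The loss $h_k(z)+(\sigma_k-\sigma_{k+1})z$ is $1$-strongly convex and $3$-Lipschitz. It is known once $z_{k+1}$ has been chosen. We can therefore run two copies of (F3) on these losses, one on odd rounds and one on even rounds (Weinberger and Ordentlich, 2002). The resulting regret with switching cost is $\tilde O(1+K^{1/3}P^{2/3})+P$.

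If $\tau(\rho)>T$, play a constant decision. Otherwise, apply this algorithm to the average losses over epochs of length $\Delta=\lceil\tau(\rho)\rceil$, and stay still during any incomplete last epoch. As in Lemma 9, the regret is at most $3T$, and is also at most

$$
\rho T+\tilde O\big(\Delta+T^{1/3}(\Delta P)^{2/3}\big)+2\Delta P.
$$

If $\Delta P\le T$, then $\Delta P\le T^{1/3}(\Delta P)^{2/3}$. Otherwise $\Phi_\rho(P)\gtrsim T$, and the bound $3T$ suffices. ∎
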